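# The Price of Stateless Defense against Unrestricted Adversarial Attacks: An Optimal Transport Law under Gaussian Parameter Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain can be certified against unrestricted adversarial examples by keeping its parameters secret and limiting the attacker's queries. We ask how much clean data any such defense must give up. We assume that the $d$ learned parameters are Gaussian around the truth with standard deviation $\sigma$. We also assume that the defense is stateless: it may use arbitrary noise, secret keys and detectors, but it does not remember queries.

For linear classifiers with a uniformly weighted offset, we answer the question for every known distribution $D$ of features in the unit ball. Suppose the defense must, with probability $1-\delta$, hold every attacker with $O(d^2)$ label-only queries below a small constant error rate. Then the least possible cost is $2\sigma(1-\delta)M(D)$, where $M(D)$ is the maximal correlation between $D$ and a standard Gaussian. This holds up to any prescribed relative error and an additive $O(\sigma)$, with constants that depend only on that error and on $\delta$. The value is attained by a defense that can be published in full, so to leading order secrecy gives no advantage. The order $d^2$ cannot be improved in general. The same law holds locally, as $\sigma\to0$, for nonlinear classifiers with a regular decision boundary, including nondegenerate ReLU networks. Our bounds concern queries, not computation.

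## 1 Introduction

In an unrestricted adversarial attack, any input on which a classifier gives a confident wrong answer counts as a success (Song et al., 2018; Brown et al., 2018). The classifier is allowed to abstain. A defense is therefore judged by how few clean inputs it sacrifices in order to be safe.

The paper *Towards Certified Defense for Unrestricted Adversarial Attacks* (Anonymous, n.d.; TCD below) certifies such a defense against an attacker who knows the true parameter but not the learned one. The defense adds Gaussian noise to each score, so that queries reveal the estimation error slowly. TCD shows that its analysis is tight by attacking this particular defense. It does not determine whether another defense could do much better, or how the best guarantee depends on the data and the architecture.

Other work leaves the same gap. Głuch & Urbanke (2021) ask how many queries make black-box access as good as white-box access. They prove query lower bounds for perturbation attacks, and conjecture that classifiers with polynomially many parameters withstand only polynomially many queries. Decision-based attacks handle some randomized classifiers (Chen, Jordan & Wainwright, 2020; Simon-Gabriel et al., 2021), but have no guarantee against all of them. Attacks on arbitrary responders are known for linear sketches (Hardt & Woodruff, 2013; Cohen & Stemmer, 2026) and for adaptive statistical queries (Steinke & Ullman, 2015). Some of those attacks even allow the responder to keep state, but the responder there must answer queries of the attacker's design. Our defender may refuse anything that looks unlike clean data. Goldwasser et al. (2020) allow refusal on arbitrary test inputs, but they bound the fraction of errors in a test set that the learner sees in advance.

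We determine the optimal cost to leading order, with its constant, for stateless defenses under Gaussian parameter error. For linear classifiers with a uniformly weighted offset, the result is nonasymptotic and holds for every bounded feature distribution $D$.

* A public defense, which stays safe when its parameters are revealed, has cost about $2\sigma M(D)$ (Theorem 1).
* No stateless defense that keeps the error rate below a small constant against $O(d^2)$ queries does better to leading order, apart from the factor $1-\delta$ that any defense gains by failing with probability $\delta$ (Theorem 2).
* As $\sigma\to0$, both statements extend locally to every architecture with a regular decision boundary. There $D$ is the distribution of parameter gradients along the boundary (Theorem 3).

The second statement is the main result. Its difficulty is that the attacker cannot simply estimate the model and then optimize against it. The defense may hide traps and decoys behind a key too long to learn. In effect, the attacker must optimize an arbitrary function plus a random linear term, from noisy one-bit evaluations. We show that $O(d^2)$ evaluations nearly reach the value guaranteed by optimal transport duality (Theorem 4).

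Several ingredients are classical. Answering only when all plausible parameters agree is the principle of reliable learning (Rivest & Sloan, 1988; El-Yaniv & Wiener, 2010) and of simultaneous confidence bands (Scheffé, 1953; Naiman, 1984). The functional $M$ goes back to Fernique (1976), and Theorem 1 is a short consequence of duality and concentration. The attack follows a localization path (Eldan, 2013) and uses one-point gradient estimates (Flaxman et al., 2005). Its schedule and its main matrix come from the insider trading model of Kyle (1985), in the optimal transport form of Back et al. (2021). Their insider faces a known equilibrium pricing rule. Ours faces an unknown, adversarial rule and has finitely many queries.

## 2 Problem definition

### 2.1 Classification

A score function $g(w,x)$ has parameter $w\in\mathbb R^d$. The true label of $x$ is $\operatorname{sign} g(w^*,x)$. Training produces

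$$w\sim\mathcal N(w^*,\sigma^2I).$$

This is the model in which TCD studies optimality, with $\sigma^2=1/n$ for $n$ training examples. Any known nonsingular covariance reduces to it by a linear change of parameters.

In the **linear model**, an input is a pair $x=(u,b)$ with $|u|\le1$ and $b\in\mathbb R$, and

$$g(w,x)=\langle w,u\rangle-b .$$

Clean inputs are weighted by $\mu=D\otimes\text{Lebesgue}$, where $D$ is any known probability distribution on the unit ball. The vector $u$ may be the output of any fixed feature map. The flat weight on $b$ expresses that the data density varies little across the narrow region where the label is in doubt. Section 3.4 derives this form from ordinary probability densities.

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^d$, $|\cdot|$ is the Euclidean norm, and all maps are measurable.

### 2.2 Performance evaluation

A **stateless defense** first draws a secret $S$ from an arbitrary distribution depending on $w$. It answers each input $x$ with $+1$, $-1$ or "no response", as a function of $S$, $x$ and fresh randomness. There is no limit on the size of $S$ or on computation.

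The **loss** of a deployed defense is

$$L=\int\Pr[\text{the answer to }x\text{ is not the true label}\mid S]\,\mu(dx).$$

It counts both refusals and mistakes on clean data. The **cost** of the defense is $\sup_{w^*}\mathbb E L$.

The **error rate** of a distribution $q$ on inputs is the probability, given $S$, that $x\sim q$ receives the wrong label. A refusal is not an error.

### 2.3 The attack-defense protocol

We use the protocol of TCD with label-only answers. Returning scores as well could only help the attacker.

> **Protocol 1. The attack-defense protocol**
>
> The attacker knows $w^*$, $g$, $\mu$, $\sigma$ and the defense strategy.
>
> 1. The defender draws $w$ and then $S$.
> 2. The attacker submits $T$ adaptively chosen inputs and sees the answers.
> 3. The attacker outputs a distribution $q$ on inputs.

**Definition 1.** A defense is *$(T,\beta,\delta)$-certified* if, for every $w^*$ and every attacker, the probability that $q$ has error rate at least $\beta$ is at most $\delta$. It is *publicly $\delta$-certified* if, for every $w^*$, with probability at least $1-\delta$ no input can receive a wrong label.

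A public certificate remains valid when $w$ and $S$ are disclosed. It implies $(T,\beta,\delta)$-certification for all $T$ and all $\beta>0$.

## 3 Towards an optimal defense

Proofs are given in the appendix.

### 3.1 Maximal correlation

Define

$$M(D)=\sup\ \mathbb E\langle z,u\rangle ,$$

where the supremum is over all couplings of $z$ with $u\sim D$.

By the theorem of Brenier (1991), there is a convex function $\varphi$ such that $\nabla\varphi(z)\sim D$ and $u=\nabla\varphi(z)$ attains the supremum. Since $|\nabla\varphi|\le1$ almost everywhere, $\varphi$ is finite and 1-Lipschitz. We normalize it by $\mathbb E\varphi(z)=0$ and call it the *potential* of $D$.

Its conjugate $\alpha(u)=\sup_y\{\langle y,u\rangle-\varphi(y)\}$ satisfies

$$\langle y,u\rangle\le\varphi(y)+\alpha(u),\qquad \alpha\ge0,\qquad \int\alpha\,dD=M(D).\tag{1}$$

The second property follows by averaging the first over $y=z$. The third holds because the first is an equality at $u=\nabla\varphi(y)$.

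### 3.2 A public defense

Let $c=\sqrt{2\log(3/\delta)}$ and

$$\mathcal C=\{y:\ \varphi(y)\le c,\ \ \varphi(-y)\le c,\ \ |y|\le\sqrt d+c\}.$$

The defense is the following rule.

$$\boxed{\text{Give a label only if every parameter in } w+\sigma\mathcal C\text{ assigns that label to }x.}\tag{2}$$

**Theorem 1.** *Defense (2) is publicly $\delta$-certified for every score function $g$. In the linear model its cost is at most $2\sigma\,(M(D)+c+1)$.*

### 3.3 Optimality among stateless defenses

Our main result is a matching lower bound for all stateless defenses and every $D$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds in the linear model, for all $d$, $\sigma$, $D$ and $\varepsilon,\delta\in(0,1)$. If $T\ge Cd^2\varepsilon^{-24}$ and $0<\beta\le\varepsilon^3/C$, then every $(T,\beta,\delta)$-certified stateless defense has cost at least*

$$2\sigma\left[(1-\delta-\varepsilon)\,M(D)-C\varepsilon^{-2}\right].$$

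The factor $1-\delta$ is also correct. For $\delta'<\delta$, a defender can deploy the plain classifier with probability $\delta-\delta'$, and otherwise deploy (2) at level $\delta'$. This is publicly $\delta$-certified, and its cost is at most $2\sigma(1-\delta+\delta')M(D)+O_{\delta'}(\sigma)$. So when $M(D)$ is large, the best secret defense and the best public defense have the same leading-order cost.

For models with many parameters, an effective dimension can replace $d$.

**Corollary 1.** *Let $E$ be a $k$-dimensional subspace, and let $D_E$ be the orthogonal projection of $D$ onto $E$. Theorem 2 holds with $k$ in place of $d$ and $M(D_E)$ in place of $M(D)$.*

### 3.4 Asymptotic analysis of nonlinear classifiers

Now let the inputs lie in $\mathcal X\subseteq\mathbb R^m$, and let $\mu$ be a probability distribution with density $p^*$. Fix a reference parameter $w_0$.

**Condition 1 (regular boundary).**

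1. On a fixed neighborhood of $w_0$, the function $g(\cdot,x)$ is 1-Lipschitz for every $x$.
2. There is an open set $O\subseteq\mathcal X$ such that $p^*$ is continuous on $O$, $g$ is $C^1$ near $\{w_0\}\times O$, and $\nabla_xg(w_0,x)\ne0$ on $O$.
3. The measure $\nu=p^*\,|\nabla_xg(w_0,\cdot)|^{-1}\,d\text{Area}$ on $\{x\in O:g(w_0,x)=0\}$ has mass $Z\in(0,\infty)$. Moreover, $\mu\{|g(w_0,x)|\le t\}=2Zt+o(t)$ as $t\to0$.

Any finite Lipschitz constant can be made 1 by rescaling $g$. The last requirement says that the nonsmooth part of the boundary is negligible.

For example, take a ReLU network on a cube with a continuous positive density. The condition holds if the zero set of the network has dimension $m-1$, and meets the faces of the cube and the zero sets of the hidden pre-activations in dimension at most $m-2$. This follows by integrating over each linear piece.

Let $D$ be the law of $\nabla_wg(w_0,x)$ for $x\sim\nu/Z$.

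**Theorem 3.** *Assume Condition 1. Fix $\varepsilon,\delta,T,\beta$ as in Theorem 2, and fix $R\ge C\sqrt d\,\varepsilon^{-2}$. In the definitions of cost and certification, restrict $w^*$ to $|w^*-w_0|\le R\sigma$. Let $\sigma\to0$ with everything else fixed.*

*(a) Defense (2), built from $D$, has cost at most $2\sigma Z\,(M(D)+c+1)+o(\sigma)$.*

*(b) Every family of $(T,\beta,\delta)$-certified stateless defenses has cost at least*

$$2\sigma Z\left[(1-\delta-\varepsilon)M(D)-C\varepsilon^{-2}\right]-o(\sigma).$$

In this regime, the architecture and the data enter the leading term only through the number $Z\,M(D)$.

## 4 Rate analysis and minimax optimality

### 4.1 An attacker strategy

We take $\sigma=1$, write $\theta=w^*$, and first state the attack as an optimization problem.

Fix $\varepsilon\in(0,1/4]$. Let $D$ be concentrated on a subset $K$ of the unit ball. Choose $\omega\in[1,\sqrt d]$ with

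$$\mathbb E\sup_{u\in K}|\langle z,u\rangle|\le\omega,$$

and put $B=\omega/\varepsilon^2$.

The secret $S$ determines an arbitrary function $U:K\to[-B,B]$. A query at $u$ returns a fresh random sign with mean $-U(u)/B$. In the application, $U(u)$ is the effective offset above which the defender answers $-1$. The defender therefore makes errors wherever the *gap* $\langle\theta,u\rangle-U(u)$ is positive.

Let $X=\nabla\varphi$, changed on a null set so that it takes values in $K$. For a function $F$, write $F_r(y)=\mathbb EF(y+\sqrt r z)$. Define

$$\Gamma_r=\nabla X_r=\nabla^2\varphi_r,\qquad v_r=\operatorname{tr}\Gamma_r .$$

These depend only on $D$, so evaluating them takes no queries.

> **Protocol 2. The insider attack**
>
> Set $T=\lceil d^2\varepsilon^{-24}\rceil$, $h=(1-\varepsilon^2)/T$, $r_k=1-kh$, $\kappa=\varepsilon\omega/d$ and $y_0=0$.
>
> For $k=0,\dots,T-1$:
>
> 1. With $\Gamma=\Gamma_{r_k}(y_k)$, put $\Lambda_k=r_k^{-1}(\Gamma+\kappa I)^{-1}$ and $A_k=B\sqrt{h/r_k}\,\Lambda_k$.
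> 2. Draw independent standard Gaussians $z_k,\xi_k$. Query $X(y_k+\sqrt{r_k}z_k)$ and receive a sign $e_k$.
> 3. Set $y_{k+1}=y_k+ha_k+\sqrt h\,\zeta_k$, where
> $$a_k=\Lambda_k\big(\Gamma\theta+r_{k+1}\nabla v_{r_k}(y_k)\big),\qquad \zeta_k=e_k\big(A_kz_k+(I-A_k^2)^{1/2}\xi_k\big).$$
>
> Output the law $q_0$ of $X(y_T+\varepsilon z)$.

**Theorem 4.** *Let $\theta\sim\mathcal N(0,\varepsilon^{-2}I)$ and $w\sim\mathcal N(\theta,I)$, and let $S$ be drawn from $w$. With probability at least $1-O(\varepsilon)$, Protocol 2 achieves*

$$\mathbb E_{q_0}[\langle\theta,u\rangle-U(u)]\ \ge\ \mathbb E_{D}[\langle\theta,u\rangle-U(u)]+M(D)-7\varepsilon\omega-5\varepsilon^{-2}.$$

*The constant in $O(\varepsilon)$ is absolute.*

The attack starts from the clean distribution and narrows it gradually. It climbs the sum of two terms: the current mean gap, and a reserve $r\,v_r(y)$. The reserve starts at $M(D)$ and ends near zero. Including it stops the defender from steering the walk into a region where little can be gained.

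The gradient of this sum is $\Gamma\theta$ plus a vector that is known to anyone who sees $S$ and the walk. The step sizes ensure that such an observer still has variance about $r$ on each coordinate of $\theta$. Hence no choice of $U$ can cancel the gradient. The resulting rate of ascent is at least about $\operatorname{tr}\Gamma$, which is exactly the rate at which the reserve is spent.

### 4.2 Rate summary and comparison

With fewer queries, secrecy does help. The next statement is the guarantee of TCD in our notation; see also Russo & Zou (2016). We include a short proof for completeness.

**Proposition 1.** *In the linear model, for every $D$ and $T\ge1$, Gaussian output noise gives a $(T,\beta,\delta)$-certified stateless defense of cost at most $6\sigma T^{1/4}/\sqrt{\beta\delta}$.*

The table gives three examples of $M(D)$. In each, the map sending $z$ to the maximizer of $\langle z,u\rangle$ over the support has law $D$ by symmetry, and so is optimal.

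| Feature distribution $D$ | $M(D)$ |
|---|---|
| Uniform on $\{\pm d^{-1/2}\}^d$ | $\sqrt{2d/\pi}$ |
| Independent signs $u_i=\pm s_i$, with $s_i\ge0$ and $\sum s_i^2=1$ | $\sqrt{2/\pi}\,\sum s_i$ |
| Uniform on the $2d$ signed basis vectors | $(1+o(1))\sqrt{2\log d}$ |

Fix $\beta$ and $\delta$. For the first row, Proposition 1 gives cost $o(\sigma M(D))$ whenever $T=o(d^2)$. So the order $d^2$ in Theorem 2 is optimal.

The other rows show that the distribution matters. Abstaining according to a Euclidean confidence ball costs about $2\sigma\sqrt d$ in all three cases, which can be far above the optimum.

## 5 Discussion

Under Gaussian parameter error, the advantage of a secret stateless defense lasts for at most $O(d^2)$ queries. After that, its best leading-order cost is that of a public confidence band shaped by optimal transport. We proved this at every $\sigma$ for the linear model, and as $\sigma\to0$ for regular nonlinear models.

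Several questions remain. Our lower bound does not cover defenses that remember queries (Chen, Carlini & Wagner, 2020), or networks whose estimation error is too large for linearization. We have not determined the optimal cost for every $D$ at smaller budgets. The exponent of $\varepsilon$ is not optimized. Finally, both the attack and the defense use a Brenier potential, which may be hard to compute in high dimension.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

Anonymous. Towards certified defense for unrestricted adversarial attacks. Manuscript under double-blind review, n.d.

K. Back, F. Cocquemas, I. Ekren, and A. Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518, 2021.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

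T. B. Brown, N. Carlini, C. Zhang, C. Olsson, P. Christiano, and I. Goodfellow. Unrestricted adversarial examples. arXiv:1809.08352, 2018.

J. Chen, M. I. Jordan, and M. J. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. *IEEE S&P*, 2020.

S. Chen, N. Carlini, and D. Wagner. Stateful detection of black-box adversarial attacks. *ACM Workshop on Security and Privacy on Artificial Intelligence*, 2020.

E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

X. Fernique. Évaluations de processus gaussiens composés. In *Probability in Banach Spaces*, Springer, 1976.

A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

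G. Głuch and R. Urbanke. Query complexity of adversarial attacks. *ICML*, 2021.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

D. Q. Naiman. Average width optimality of simultaneous confidence bounds. *Annals of Statistics*, 1984.

R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

H. Scheffé. A method for judging all contrasts in the analysis of variance. *Biometrika*, 1953.

C.-J. Simon-Gabriel, N. A. Sheikh, and A. Krause. PopSkipJump: Decision-based attack for probabilistic classifiers. *ICML*, 2021.

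Y. Song, R. Shu, N. Kushman, and S. Ermon. Constructing unrestricted adversarial examples with generative models. *NeurIPS*, 2018.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

## A Appendix

Constants in $O(\cdot)$ are absolute. We use three standard Gaussian facts.

* **Concentration.** If $f$ is 1-Lipschitz and $\mathbb Ef(z)=0$, then $\Pr[f(z)>t]\le e^{-t^2/2}$ for $t\ge0$, and $\mathbb Ef(z)^2\le1$.
* **Hermite expansion.** The operator $f\mapsto\mathbb Ef(\varrho\,\cdot+\sqrt{1-\varrho^2}z)$ multiplies the degree-$j$ Hermite component of $f$ by $\varrho^j$.
* **Anderson's inequality** (Anderson, 1955). If $Y$ is a centered Gaussian vector and $Y'$ is independent of it, then $|Y+Y'|$ stochastically dominates $|Y|$.

### A.1 Proofs related to the insider attack

**Proof of Theorem 4.**

*Step 1: Basic bounds.* Gaussian integration by parts gives

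$$\Gamma_r(y)=r^{-1/2}\,\mathbb E[X(y+\sqrt rz)z^\top].$$

Convexity of $\varphi$, Bessel's inequality and the definition of $\omega$ give, in turn,

$$\Gamma_r\succeq0,\qquad\|\Gamma_r\|_F\le r^{-1/2},\qquad0\le v_r\le\omega r^{-1/2}.\tag{3}$$

Also $v_1(0)=M(D)$.

The parameters satisfy $r_k\ge\varepsilon^2$, $\sqrt h\le\varepsilon^{12}/d$, $B/\kappa=d/\varepsilon^3$ and $\kappa\le1$. Therefore

$$\|A_k\|\le\frac{B\sqrt h}{\kappa r_k^{3/2}}\le\varepsilon^6,\qquad\Lambda_k\succeq\tfrac12I,\qquad\sum_{k<T}hr_k^{-1/2}\le2.\tag{4}$$

In particular, the protocol is well defined.

Put $\tilde U=U\circ X$ and $G=\langle\theta,X\rangle-\tilde U$. Define

$$\Psi_k=G_{r_k}(y_k)+r_kv_{r_k}(y_k).$$

Then $\Psi_0$ equals the mean gap under $D$ plus $M(D)$. By (3), $\Psi_T$ is at most the mean gap under $q_0$ plus $\varepsilon\omega$. So it suffices to show that, with probability $1-O(\varepsilon)$,

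$$\Psi_T-\Psi_0\ge-6\varepsilon\omega-5\varepsilon^{-2}.\tag{5}$$

Let $\mathcal E$ be the event $\sup_{u\in K}|\langle\theta,u\rangle|\le B$. It depends only on $\theta$, and $\Pr[\mathcal E]\ge1-\varepsilon$ by Markov's inequality.

*Step 2: One round.* Let $\mathbb E_k$ denote expectation given $\theta,w,S$ and the rounds before round $k$. We drop the index $k$ where convenient and write $r'=r-h$. For $s>0$ set

$$F_s=G_s+r'v_s .$$

This family satisfies $F_s=(F_{s'})_{s-s'}$ for $s>s'$. Moreover,

$$\Psi_k=F_r(y)+hv_r(y),\qquad\Psi_{k+1}=F_{r'}(y+ha+\sqrt h\zeta).$$

Define

$$p_k=\nabla F_r(y)=\Gamma\theta+r'\nabla v_r(y)-\nabla\tilde U_r(y),\qquad Q_k=p_k^\top\Lambda_kp_k .$$

The oracle gives $\mathbb E_k[ez]=-\sqrt r\,\nabla\tilde U_r(y)/B$, and $\mathbb E_k[e\xi]=0$. Hence

$$ha+\sqrt h\,\mathbb E_k\zeta=h\Lambda p.\tag{6}$$

We have $\zeta=e\zeta^\circ$, where $\zeta^\circ=Az+(I-A^2)^{1/2}\xi$ is conditionally standard Gaussian. Thus $\mathbb E_k\zeta\zeta^\top=I$. With $\chi(x)=\mathbb E_k[e\mid\zeta^\circ=x]$, the density of $\zeta$ relative to the standard Gaussian is

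$$1+\tfrac12\big(\chi(x)-\chi(-x)\big).\tag{7}$$

This is 1 plus an odd function bounded by 1.

Let $y'=y+ha$. The Hermite expansion of $x\mapsto F_{r'}(y'+\sqrt hx)$ has the form

$$F_r(y')+\sqrt h\,\langle\nabla F_r(y'),x\rangle+\mathrm{Rem}(x),$$

where $\mathrm{Rem}$ contains the degrees 2 and higher. Using (6), we obtain

$$\Psi_{k+1}-\Psi_k=hQ_k-hv_{r_k}(y_k)+N_k+\mathrm{Err}_k.\tag{8}$$

Here $N_k=\sqrt h\,\langle p,\zeta-\mathbb E_k\zeta\rangle$, and

$$\mathrm{Err}_k=\big[F_r(y')-F_r(y)-h\langle p,a\rangle\big]+\sqrt h\,\langle\nabla F_r(y')-p,\zeta\rangle+\mathrm{Rem}(\zeta).$$

*Step 3: The discretization error.* Condition on $\theta\in\mathcal E$. By (3), $r'v_{r/2}\le\sqrt2\,\omega\le B$. Hence

$$|F_{r/2}|\le3B,\qquad|\langle\theta,X_{r/2}\rangle+r'v_{r/2}|\le2B .$$

Smoothing these two functions by a further variance $r/2$ gives

$$\|\nabla^2F_r\|=O(B/\varepsilon^2)\ \text{ everywhere},\qquad|\Gamma\theta+r'\nabla v_r(y)|\le2B\sqrt{2/r}.$$

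The second bound and (4) give $\sqrt h\,|a|\le3\varepsilon^6$. Consequently, the first two terms of $\mathrm{Err}_k$ have conditional $L^1$ norm at most

$$O(B/\varepsilon^2)\,\big(h^2|a|^2+h^{3/2}|a|\big)=O(h\varepsilon^4B).$$

For the third term, note that $x\mapsto F_{r'}(y'+\sqrt hx)$ is the image of $x\mapsto F_{r/2}(y'+\sqrt{r/2}\,x)$ under the Hermite operator with $\varrho^2=2h/r$. So $\mathrm{Rem}$ has Gaussian $L^2$ norm at most $3B\varrho^2$, and its odd part has norm at most $3B\varrho^3$. By (7),

$$|\mathbb E_k\mathrm{Rem}(\zeta)|=O(Bh^{3/2}\varepsilon^{-3}),\qquad\mathbb E_k\mathrm{Rem}(\zeta)^2=O(B^2h^2\varepsilon^{-4}).$$

Split these terms into conditional means and martingale differences. Their sum over $k$ then has $L^1$ norm $O(B\sqrt h\,\varepsilon^{-3})=O(\varepsilon^9B)$.

Altogether, $\sum_k\mathrm{Err}_k$ has conditional $L^1$ norm $O(\varepsilon^4B)=O(\varepsilon^2\omega)$. By Markov's inequality and the bound on $\Pr[\mathcal E]$, with probability $1-O(\varepsilon)$,

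$$\sum_k\mathrm{Err}_k\ge-\varepsilon\omega.\tag{9}$$

The remaining steps do not condition on $\mathcal E$.

*Step 4: The martingale term.* Let $Y=\sqrt h\langle p,\zeta\rangle$, and let $Y'$ be a conditionally independent copy. For real $\lambda$, Jensen's inequality and convexity give

$$\mathbb E_ke^{-\lambda N_k}\le\mathbb E_ke^{\lambda(Y'-Y)}\le\mathbb E_k\cosh(2\lambda Y)=e^{2\lambda^2h|p|^2}\le e^{4\lambda^2hQ_k}.$$

The equality holds because $\cosh$ is even and $\zeta=\pm\zeta^\circ$. The last inequality uses (4).

Thus $\exp(-\lambda\sum N_k-4\lambda^2\sum hQ_k)$ has mean at most 1. Take $\lambda=\varepsilon/4$. With probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$,

$$\sum_kN_k\ge-\varepsilon\sum_khQ_k-4\varepsilon^{-2}.\tag{10}$$

*Step 5: The gradient cannot be canceled.* Let $\mathcal H_k$ be generated by $w$, $S$, the pairs $(z_j,e_j)_{j<k}$ and the points $(y_j)_{j\le k}$. We claim that, given $\mathcal H_k$, the parameter $\theta$ is Gaussian with covariance

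$$\Sigma_k\succeq\frac{r_k}{1+\varepsilon}\,I.\tag{11}$$

Since $S$ depends on $\theta$ only through $w$, the initial posterior is Gaussian with $\Sigma_0^{-1}=(1+\varepsilon^2)I$.

Given $\mathcal H_k$, the pair $(z_k,e_k)$ is independent of $\theta$. Given this pair as well, $y_{k+1}$ is the sum of a known vector, the vector $h\Lambda\Gamma\theta$, and independent Gaussian noise of covariance $h(I-A^2)$. So the posterior stays Gaussian. Since $\|\Lambda\Gamma\|\le1/r_k$,

$$\Sigma_{k+1}^{-1}-\Sigma_k^{-1}=h\,\Gamma\Lambda(I-A^2)^{-1}\Lambda\Gamma\preceq(1+\varepsilon)\frac h{r_k^2}I\preceq(1+\varepsilon)\Big(\frac1{r_{k+1}}-\frac1{r_k}\Big)I .$$

Summing over the rounds proves (11).

Now $p_k-\Gamma\theta$ is $\mathcal H_k$-measurable. By (11), the vector $\Lambda^{1/2}p_k$ is conditionally Gaussian with covariance at least

$$P_k=\frac{\Gamma^2(\Gamma+\kappa I)^{-1}}{1+\varepsilon}.$$

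For $t\ge0$ we have $t-\kappa\le t^2/(t+\kappa)\le t$. Together with (3) and $\kappa d=\varepsilon\omega$, this gives

$$\operatorname{tr}P_k\ge\frac{v_{r_k}(y_k)-\varepsilon\omega}{1+\varepsilon},\qquad\|P_k\|_F\le r_k^{-1/2}.$$

By Anderson's inequality, $Q_k=|\Lambda^{1/2}p_k|^2$ conditionally dominates $z^\top P_kz$. The latter has mean $\operatorname{tr}P_k$ and variance $2\|P_k\|_F^2$. Hence

$$\mathbb E(\operatorname{tr}P_k-Q_k)_+\le\sqrt{2/r_k}.$$

Put $V=\sum_khv_{r_k}(y_k)$, so that $0\le V\le2\omega$ by (3) and (4). By (4) and Markov's inequality, with probability at least $1-3\varepsilon$,

$$\sum_khQ_k\ge\frac{V-\varepsilon\omega}{1+\varepsilon}-\frac1\varepsilon.\tag{12}$$

*Step 6: Combining the bounds.* Sum (8), and apply (9), (10) and (12):

$$\Psi_T-\Psi_0\ge(1-\varepsilon)\sum_khQ_k-V-\varepsilon\omega-4\varepsilon^{-2}\ge-2\varepsilon V-2\varepsilon\omega-5\varepsilon^{-2}.$$

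Since $V\le2\omega$, this proves (5). ∎

### A.2 Proofs related to the lower bound on the cost

The width $\omega$ of the support can be much larger than $M(D)$. We first split $D$ into pieces for which the two are comparable on average.

**Lemma 1.** *Let $\varepsilon\in(0,1/4]$. We can write $D=\sum_j\pi_jD_j$, where $D_j$ is concentrated on a set $K_j$, and choose $\omega_j\in[1,\sqrt d]$ with $\mathbb E\sup_{K_j}|\langle z,u\rangle|\le\omega_j$, such that*

$$\sum_j\pi_j\omega_j\le2M(D)+3,\qquad\sum_j\pi_jM(D_j)\ge(1-2\varepsilon)M(D)-2\varepsilon^{-2}.$$

*Proof.* Let $\ell_j=(1+\varepsilon)^j$. Within the unit ball, put $K_0=\{\alpha\le1\}$ and $K_j=\{\ell_{j-1}<\alpha\le\ell_j\}$ for $j\ge1$. Let $\pi_j=D(K_j)$, discard the indices with $\pi_j=0$, and let $D_j$ be $D$ conditioned on $K_j$. By (1), these sets carry all the mass, and

$$\sum_j\pi_j\ell_j\le2M(D)+1 .$$

Also by (1),

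$$\sup_{K_j}|\langle z,u\rangle|\le\ell_j+|\varphi(z)|+|\varphi(-z)|.$$

So we may take $\omega_j=\min(\ell_j+2,\sqrt d)$. This proves the first inequality.

Let $\varphi_j$ be the potential of $D_j$, let $\alpha_j$ be its conjugate, and put $c_j=2\sqrt{\log(j+1)}$. Take an optimal coupling $(z,u)$ for $D$, and let $J$ be the index with $u\in K_J$. Then

$$\langle z,u\rangle\le\alpha_J(u)+c_J+\sum_j(\varphi_j(z)-c_j)_+ .$$

We bound the mean of each term on the right.

* By (1), $\mathbb E\alpha_J(u)=\sum_j\pi_jM(D_j)$.
* We have $c_j\le2\sqrt j\le\varepsilon^2j+\varepsilon^{-2}\le\varepsilon\ell_j+\varepsilon^{-2}$. So $\mathbb Ec_J\le\varepsilon(2M(D)+1)+\varepsilon^{-2}$.
* By concentration, the last sum has mean at most $\sqrt{\pi/2}\sum_j(j+1)^{-2}\le3$.

Since $3+\varepsilon\le\varepsilon^{-2}$, the second inequality follows. ∎

The next lemma is a local form of Theorem 2. We will also use it for nonlinear models.

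**Lemma 2.** *Let $\sigma=1$, $\varepsilon\in(0,1/4]$, $R=\sqrt d/\varepsilon^2$ and $T=\lceil d^2\varepsilon^{-24}\rceil$. Consider a stateless defense for the linear model on inputs with $|b|\le R$. Consider $T$-query attackers that output $q_0\otimes\mathrm{Unif}[-B,B]$, where $q_0\ll D$ and $1\le B\le R$.*

*Suppose that for every $|w^*|\le R$, each such attacker reaches error rate $\varepsilon^3/2$ with probability at most $\delta$. Then the loss $L$ on $\{|b|\le R\}$ satisfies*

$$\sup_{|w^*|\le R}\mathbb EL\ge2\big[(1-\delta-O(\varepsilon))M(D)-O(\varepsilon^{-2})\big].$$

*Proof.* Draw $\theta=w^*$ from $\mathcal N(0,\varepsilon^{-2}I)$. The event $\mathcal R=\{|\theta|\le R\}$ has probability at least $1-\varepsilon$.

Fix a piece $j$ from Lemma 1, and put $B=\omega_j/\varepsilon^2\le R$. Let $P(u,b)$ be the probability, given $S$, of the answer $-1$. Define

$$U(u)=B-\int_{-B}^BP(u,b)\,db\ \in[-B,B].$$

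To query $U$ at $u$, submit $(u,b)$ with $b$ uniform on $[-B,B]$. Record $+1$ if the answer is $-1$, and record $-1$ otherwise. This sign has mean $-U(u)/B$, as Protocol 2 requires.

If $t=\langle\theta,u\rangle$ lies in $[-B,B]$, then

$$t-U(u)=\int_{-B}^tP(u,b)\,db-\int_t^B(1-P(u,b))\,db.\tag{13}$$

The first integral counts wrong answers on positive inputs. The second counts failures to label negative inputs correctly. With probability at least $1-\varepsilon$, identity (13) applies to every $u\in K_j$.

Let $L_j^-$ be the loss on negative inputs with $|b|\le R$, computed with $D_j$ in place of $D$. Run Protocol 2 for $D_j$. Its output satisfies $q_0\ll D_j$, because all nondegenerate Gaussians have the same null sets. When (13) applies, we have two bounds:

* The mean gap under $D_j$ is at least $-L_j^-$.
* The mean gap under $q_0$ is at most $2B$ times the error rate of $q_0\otimes\mathrm{Unif}[-B,B]$. If that rate is below $\varepsilon^3/2$, the mean gap is at most $\varepsilon\omega_j$.

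Combine these with Theorem 4 and the hypothesis. With probability at least $1-\delta-O(\varepsilon)$, the event $\mathcal R$ holds and

$$L_j^-\ge M(D_j)-8\varepsilon\omega_j-5\varepsilon^{-2}.$$

Since $L_j^-\ge0$ and $0\le M(D_j)\le\omega_j$, it follows that

$$\mathbb E[L_j^-\mathbf 1_{\mathcal R}]\ge(1-\delta)M(D_j)-O(\varepsilon)\omega_j-O(\varepsilon^{-2}).$$

Each $j$ uses a separate attacker, so the query budgets do not add. Averaging with weights $\pi_j$ and applying Lemma 1 gives half of the claimed bound, for the loss on negative inputs.

Negating $\theta$, $w$, $b$ and all labels preserves the model, apart from the null set $b=\langle\theta,u\rangle$. So the same bound holds for the loss on positive inputs. Finally, $\sup_{|w^*|\le R}\mathbb EL\ge\mathbb E[L\mathbf 1_{\mathcal R}]$. ∎

**Proof of Theorem 2.** Divide $w$, $w^*$ and $b$ by $\sigma$. This divides the loss by $\sigma$ and preserves error rates. Apply Lemma 2 with $\varepsilon$ divided by a large absolute constant. ∎

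**Proof of Corollary 1.** Given a defense in dimension $d$, we build one for $(E,D_E)$. Extend the learned parameter by independent $\mathcal N(0,\sigma^2I)$ noise on $E^\perp$, and draw $S$ from the result.

To answer $(u',b)$, draw $u$ from $D$ conditioned on having projection $u'$, and return the answer to $(u,b)$. On the $D_E$-null set where this conditional law is not specified, use $u=u'$.

For $w^*\in E$, true labels and losses are unchanged. Every attack on the new defense can be simulated against the old one. Theorem 2 in dimension $k$ now gives the claim. ∎

### A.3 Proofs related to the defenses

**Proof of Theorem 1.** By concentration, each of the three constraints defining $\mathcal C$ fails at $(w^*-w)/\sigma$ with probability at most $\delta/3$. If none fails, then $w^*\in w+\sigma\mathcal C$, so every label given is correct.

The set $\mathcal C$ is symmetric. By (1), its support function $H(u)=\max_{y\in\mathcal C}\langle y,u\rangle$ is at most $\alpha(u)+c$.

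The defense gives the true label of $(u,b)$ unless $|b-\langle w,u\rangle|\le\sigma H(u)$ or $b$ lies between $\langle w,u\rangle$ and $\langle w^*,u\rangle$. These values of $b$ have expected total length at most $2\sigma H(u)+\sigma$. Integrating over $D$ and using (1) gives the bound. ∎

**Proof of Proposition 1.** Put $\tau^2=\sigma^2\sqrt T$ and $t^2=3\tau^2/(\beta\delta)$. The defense adds fresh $\mathcal N(0,\tau^2)$ noise to $g(w,x)$. It returns the sign of the result if its absolute value exceeds $t$, and abstains otherwise. We may assume that the attacker sees the noisy scores.

Fix $w^*$. The attacker's posterior for $w-w^*$ is Gaussian, with covariance $\Sigma\preceq\sigma^2I$. Its mean is a martingale. The increment at a query $u$ has second moment

$$\frac{|\Sigma u|^2}{u^\top\Sigma u+\tau^2}\le\frac{\sigma^4}{\tau^2}.$$

So the final posterior mean has expected squared norm at most $T\sigma^4/\tau^2=\tau^2$.

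For $x\sim q$, the noisy score therefore differs from $g(w^*,x)$ by at most $\tau^2+\sigma^2+\tau^2\le3\tau^2$ in mean square. A wrong answer needs a difference of at least $t$. Hence the expected error rate is at most $\beta\delta$, and Markov's inequality gives the certificate.

As in the preceding proof, the cost is at most $2t+\sqrt{\sigma^2+\tau^2}\le3t\le6\sigma T^{1/4}/\sqrt{\beta\delta}$. ∎

### A.4 Proofs related to nonlinear classifiers

**Proof of Theorem 3.**

*Step 1: Coordinates near the boundary.* Near each boundary point in $O$, the inverse function theorem lets us replace one input coordinate by $t=-g(w_0,x)$.

Fix $\eta\in(0,1)$. By inner regularity, we can choose finitely many disjoint compact pieces of the boundary with the following properties. Each piece lies in one such chart, $p^*$ is positive on it, and the union $\mathcal B$ has mass $Z'=\nu(\mathcal B)\ge(1-\eta)Z$.

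For $s\in\mathcal B$ and small $|t|$, let $\Xi(s,t)$ be the point reached from $s$ by moving the chosen coordinate until $g(w_0,\cdot)=-t$. This map is injective for small $|t|$, and we call its image the *tube*. In these coordinates,

$$d\mu=(1+o(1))\,\nu(ds)\,dt\tag{14}$$

uniformly as $t\to0$.

Write $u(s)=\nabla_wg(w_0,s)$. By uniform continuity of $\nabla_wg$,

$$g\big(w_0+\sigma\theta,\ \Xi(s,\sigma b)\big)=\sigma\big(\langle\theta,u(s)\rangle-b\big)+o(\sigma),\tag{15}$$

uniformly over $s\in\mathcal B$ and bounded $\theta,b$.

*Step 2: Part (a).* Write $w^*=w+\sigma z$, and put $R_z=R+|z|+\sqrt d+c$. Except with probability $o(\sigma)$, all of $w+\sigma\mathcal C$ lies in the neighborhood from Condition 1. In that case, the defense can miss the true label only if $|g(w_0,x)|\le\sigma R_z$.

Condition 1 gives $\mu\{|g(w_0,x)|\le t\}\le C_gt$ for all $t>0$, with a constant $C_g$ that depends on the problem. So the event $|z|>n_0$ contributes at most $\sigma C_g\mathbb E[R_z\mathbf 1_{|z|>n_0}]+o(\sigma)$ to the cost, for any fixed $n_0$.

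Now suppose $|z|\le n_0$. By (14) and Condition 1, inputs outside the tube contribute at most $2\sigma R_z\eta Z+o(\sigma)$. Inside the tube, (14), (15) and the proof of Theorem 1 bound the expected contribution by

$$\sigma Z\int(2H+1)\,dD+o(\sigma).$$

These estimates are uniform over $|w^*-w_0|\le R\sigma$. Divide by $\sigma$, and let $\sigma\to0$, then $\eta\to0$, then $n_0\to\infty$. This proves (a).

*Step 3: Part (b).* Let $D'$ be the law of $u(s)$ for $s\sim\nu|_{\mathcal B}/Z'$. Let $\varepsilon'$ be $\varepsilon$ divided by a large absolute constant, and put $R'=\sqrt d/\varepsilon'^2$. If $C$ is large enough, then $R'\le R$, $\beta\le\varepsilon'^3/4$, and $T$ covers the budget of Lemma 2 at $\varepsilon'$.

We build a stateless defense for the linear model with distribution $D'$, unit noise and learned parameter $(w-w_0)/\sigma$. On input $(u,b)$ with $|b|\le R'$, it draws $s$ conditionally on $u(s)=u$ and returns the original defense's answer to $\Xi(s,\sigma b)$. On the $D'$-null set where the conditional law is not specified, it abstains. An attacker of the original defense can simulate this one.

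By (15), the linear and nonlinear true labels agree outside a strip $|b-\langle\theta,u\rangle|\le o(1)$, uniformly over $|\theta|\le R'$. For the output distributions allowed in Lemma 2, the two error rates therefore differ by $o(1)$. So the hypothesis of Lemma 2 holds for all small $\sigma$.

By (14) and (15), the original loss is at least $\sigma Z'$ times the new loss, minus $o(\sigma)$. Lemma 2 now gives

$$\liminf_{\sigma\to0}\frac{\text{cost}}\sigma\ge2Z'\big[(1-\delta-\varepsilon)M(D')-C\varepsilon^{-2}\big].$$

Finally, $D$ and $D'$ can be coupled so that they differ with probability at most $\eta$. By the Cauchy–Schwarz inequality, $|M(D)-M(D')|\le2\sqrt{d\eta}$. Letting $\eta\to0$ proves (b). ∎
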